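\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Degraded Many-Broadcast Channels: A Capacity Proof Without Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a many-broadcast channel the number of receivers grows with the blocklength. Chen, Chen and Guo proved a message length capacity theorem for the degraded discrete memoryless case by expanding Gallager's error exponent. This paper gives an elementary proof. A new superposition layer is opened only when the cumulative rate has grown by a fixed factor, and the error analysis reduces to the inequalities of Chebyshev and Markov and a geometric series. For fixed finite alphabets no smoothness assumption is needed. It suffices that the weakest user's message length outgrow the square root of the blocklength, whatever the number of users. The same code achieves the capacity of the Gaussian model with bounded noise levels and a fixed total power, under any positive power allocation.
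\end{abstract}

\section{Introduction}
The capacity region of a degraded broadcast channel with a fixed number $k$ of users is due to Cover~\cite{Cover}, Bergmans~\cite{Bergmans73} and Gallager~\cite{Gallager}. It is achieved by superposition coding with one layer per user. Each layer fails with vanishing probability as the blocklength $n$ grows, and a union bound finishes the proof. When $k=k_n$ grows with $n$, the layers become both thinner and more numerous, and this reasoning no longer suffices.

Chen, Chen and Guo~\cite{CCG} formulated the many-user problem and proved a capacity theorem for it. They keep one layer per user and pay for the union bound with exponential estimates. Their argument uses Gallager's random coding bound for superposition codes, a comparison of its exponents across receivers, the analytic properties of the function $E_0(\rho)$, and a second-order expansion at a suitably chosen $\rho$. The expansion rests on a smoothness assumption. A second construction, grouped superposition coding, handles Gaussian channels with linearly many users and slowly varying noise levels. We know of no other proof of their theorem.

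The proof given here starts from the observation that one layer per user is far more than is needed. Write all messages in one string, weakest user first. Each user needs only a prefix of this string, and the definition of capacity allows a loss of a factor $1-\delta$. It is therefore enough to deliver prefixes whose lengths grow geometrically. The layers then grow geometrically too, so their Chebyshev bounds have a sum that does not depend on the number of users. None of the exponent analysis remains, and one code serves both the discrete and the Gaussian model.

The ingredients are classical. Threshold decoding goes back to Feinstein~\cite{Feinstein} and Shannon~\cite{Shannon}. Carrying a strong user's bits in a weaker user's layer is standard rate splitting~\cite[Ch.~5]{EGK}; Tuninetti \emph{et al.}~\cite{TSSD} study it, together with message concatenation, at finite blocklength. Users with similar Gaussian channels are grouped in~\cite{CCG} and by Gorce, Poor and Kelif~\cite{GPK}. We group by cumulative rate instead, so the channels within a group need not be similar. The selection rule is the list trimming familiar from approximation algorithms~\cite[Sec.~35.5]{CLRS}, and our contribution is its use here. The converses are those of Gallager~\cite{Gallager} and Bergmans~\cite{Bergmans74}, written out for completeness.

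Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} states the results and treats the Gaussian case, and Section~\ref{sec:end} concludes. The Appendix contains the whole proof of the main theorem.

\section{Notations and Definitions}
\label{sec:def}
Logarithms are to base $2$. At blocklength $n$ we are given a memoryless channel with input $X$ and outputs $Y_1,\dots,Y_k$, where $k=k_n$. The channel is degraded, with user $1$ the strongest. Only the marginals $P_{Y_j|X}$ matter below, so we take $X-Y_1-\dots-Y_k$ to be a Markov chain. In the discrete model, as in~\cite{CCG}, the input and output alphabets are fixed finite sets $\mc X$ and $\mc Y$. The transition probabilities may vary arbitrarily with $n$.

A code with message lengths $m_1,\dots,m_k$ maps independent uniform messages $W_j\in\{0,1\}^{m_j}$ to an input $X^n$, and receiver $j$ forms an estimate $\hat W_j$ from $Y_j^n$. Its error probability is $\max_j P[\hat W_j\ne W_j]$. We write $W_{\ge j}=(W_j,\dots,W_k)$, and likewise $W_{>j}$ and $Y_{\ge j}$.

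\begin{definition}[Message length capacity~\cite{CCG}]
An array of lengths $m_j(n)$, $1\le j\le k_n$, is achievable if there are codes with these lengths whose error probability tends to $0$. An array $C_j(n)$ belongs to the message length capacity if, for every $\delta\in(0,1)$, the array $\lfloor(1-\delta)C_j(n)\rfloor$ is achievable and the array $\lceil(1+\delta)C_j(n)\rceil$ is not.
\end{definition}

A \emph{chain} is a choice of an input $U_1=X$ and of finite-valued auxiliary variables such that
\begin{align*}
U_k-\dots-U_2-X-Y_1-\dots-Y_k
\end{align*}
is Markov. With $U_{k+1}$ constant, its rates and cumulative rates are
\begin{align*}
I_j=I(U_j;Y_j|U_{j+1}),\qquad S_j=I_j+\dots+I_k ,
\end{align*}
and $S_{k+1}=0$. Their dependence on $n$ is suppressed.

Even for one user, a poor input distribution does not give the capacity. The theorem of~\cite{CCG} accordingly refers to admissible chains, without defining the term. We use the following definition, which Remark~\ref{rem:adm} shows to be the widest possible.

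\begin{definition}[Admissible chains]
A sequence of chains, one for each $n$, is admissible if there is no constant $\lambda>1$ such that, for every large $n$, some chain has rates $I_j'\ge\lambda I_j$ for all $j$.
\end{definition}

In particular, chains with nonzero Pareto optimal rate vectors are admissible.

\section{Main Results}
\label{sec:main}
\subsection{Discrete Memoryless Channels}
\begin{theorem}
\label{thm:main}
Take a discrete memoryless degraded many-broadcast channel with fixed finite alphabets and any $k_n$, and a sequence of chains such that
\begin{align}
\label{eq:hyp}
nI_{k_n}^2\to\infty .
\end{align}
Put $C_j(n)=nI(U_j;Y_j|U_{j+1})$. Then $\lfloor(1-\delta)C_j(n)\rfloor$ is achievable for every $\delta\in(0,1)$. If the sequence is admissible, then $C_j(n)$ belongs to the message length capacity.
\end{theorem}

This contains Theorem~1 of~\cite{CCG}. That theorem assumes a uniform bound on $|E_0''|$, and also that
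\begin{align}
\label{eq:old}
n\delta I_j^2-\log k_n\to\infty
\end{align}
for all $\delta>0$, both for fixed $j$ and for $j=\lceil\beta k_n\rceil$ with $\beta\in(0,1]$. (Its statement says ``unbounded''; the last step of its proof spells this out as~\eqref{eq:old}.) The single case $\beta=1$ implies~\eqref{eq:hyp}.

The achievability part follows at once from the next bound, in which the number of users does not appear.

\begin{proposition}
\label{prop:code}
In the discrete model, fix $n$, $\delta\in(0,1)$ and a chain with $I_k>0$. If the message lengths satisfy
\begin{align}
\label{eq:prefix}
m_j+\dots+m_k\le(1-\delta)nS_j,\qquad 1\le j\le k,
\end{align}
then some code with these lengths has error probability at most $192\,|\mc X|/(\delta^5nI_k^2)$.
\end{proposition}

The converse and the proposition are proved in the Appendix. The following remark is not used in either proof.

\begin{remark}
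\label{rem:adm}
Under~\eqref{eq:old}, admissibility is necessary for $C_j(n)$ to belong to the capacity. Fatou's lemma gives $\sqrt n\,S_1/k=\int_0^1\sqrt n\,I_{\lceil\beta k\rceil}\,d\beta\to\infty$. Since $S_1\le I(X;Y_1)\le\log|\mc X|$, we get $k=o(\sqrt n)$ and hence $k=o(nI_k)$. Suppose that other chains have $I_j'\ge\lambda I_j$ with $\lambda>1$. For small $\delta$ and large $n$,
\begin{align*}
\sum_{l\ge j}\lceil(1+\delta)C_l(n)\rceil\le(1+2\delta)nS_j\le(1-\delta)nS_j'
\end{align*}
for all $j$. Proposition~\ref{prop:code} then makes $\lceil(1+\delta)C_j(n)\rceil$ achievable.
\end{remark}

\subsection{Gaussian Degraded Many-Broadcast with Arbitrary $k_n$}
Let $Y_j=X+\sigma_jZ_j$ with $Z_j\sim\mc N(0,1)$, and require $\|x^n\|^2\le n\gamma$ of every codeword, where $\gamma>0$ is fixed. The noise levels $\sigma_j$ and the powers $p_j$ below may depend on $n$.

\begin{theorem}
\label{thm:gauss}
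Suppose $0<\sigma_1\le\dots\le\sigma_{k_n}\le\sigma$ for a constant $\sigma$. Let $p_1,\dots,p_{k_n}>0$ have sum $\gamma$, and put $q_j=p_1+\dots+p_j$ and $q_0=0$. Then, for any $k_n$, the array
\begin{align*}
C_j(n)=\frac n2\log\Big(1+\frac{p_j}{\sigma_j^2+q_{j-1}}\Big)
\end{align*}
belongs to the message length capacity.
\end{theorem}

Theorem~2 of~\cite{CCG} is the case of uniform powers, $k_n=O(n)$, and noise levels that vary slowly and stay away from zero.

\begin{IEEEproof}
Fix $\eta\in(0,1/2)$. Add a user $k+1$ with output $Y_k$ and an empty message. Take independent $G_j\sim\mc N(0,(1-2\eta)p_j)$ for $j\le k$ and $G_{k+1}\sim\mc N(0,\eta\gamma)$, and let $U_j=G_j+\dots+G_{k+1}$. Concavity of the logarithm gives $nI_j\ge(1-2\eta)C_j(n)$ for $j\le k$. The new weakest user has rate at least $\frac12\log(1+\eta\gamma/(\sigma^2+\gamma))$, a positive constant.

Use the code of the Appendix with $\delta=\eta$ and with densities in place of probabilities. Its analysis needs finite alphabets only to bound the variance of~\eqref{eq:dens}. Here that variable is a constant plus $\frac12(\xi^2-\zeta^2)\log e$, where $\xi$ and $\zeta$ are each standard normal, so its variance is at most $2(\log e)^2$. Thus~\eqref{eq:sum} tends to $0$. In the random ensemble $X^n$ is i.i.d.\ $\mc N(0,(1-\eta)\gamma)$, so it violates the power constraint with vanishing probability. Add this probability to~\eqref{eq:sum} before fixing the codebook, and then replace each violating codeword by zero. Hence $\lfloor(1-\eta)(1-2\eta)C_j(n)\rfloor$ is achievable, and $\eta$ is arbitrary.

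For the converse, write $N(Y^n|W)=2^{2h(Y^n|W)/n}/(2\pi e)$. The conditional entropy power inequality~\cite[Ch.~2]{EGK} says that adding i.i.d.\ $\mc N(0,s)$ noise, independent of $(Y^n,W)$, to $Y^n$ raises $N(Y^n|W)$ by at least $s$. If $\lceil(1+\delta)C_j(n)\rceil$ were achievable, then Fano's inequality in the form~\eqref{eq:fano} would give, for large $n$ and all $j$,
\begin{align*}
N(Y_j^n|W_{>j})>\frac{\sigma_j^2+q_j}{\sigma_j^2+q_{j-1}}\,N(Y_j^n|W_{\ge j}).
\end{align*}
Start from $N(Y_1^n|W_{\ge1})=\sigma_1^2$, and apply this bound alternately with the entropy power inequality for $s=\sigma_{j+1}^2-\sigma_j^2$. By induction, $N(Y_j^n|W_{>j})>\sigma_j^2+q_j$. For $j=k$ this contradicts the bound $N(Y_k^n)\le\sigma_k^2+\gamma$ imposed by the power constraint.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:end}
Once a fixed fraction of each message length may be given up, the layers of a superposition code can follow the cumulative rate instead of the individual users. The total error bound is then a constant multiple of the bound for the weakest user's layer. This is why second moments suffice in both models, and why the term $\log k_n$ in~\eqref{eq:old} can be dropped.

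\section*{Appendix: Proof of Theorem~\ref{thm:main}}
\setcounter{subsection}{0}
\subsection{Converse}
Suppose that $m_j=\lceil(1+\delta)C_j(n)\rceil$ is achieved with error probability $\epsilon_n\to0$. Let $H_2$ be the binary entropy. Once $\epsilon_n\le1/2$, Fano's inequality gives $I(W_j;Y_j^n)\ge(1-\epsilon_n-H_2(\epsilon_n))m_j$, since $m_j$ is either $0$ or at least $1$. The messages are independent, so for large $n$ and all $j$,
\begin{align}
\label{eq:fano}
I(W_j;Y_j^n|W_{>j})\ge(1+\delta/2)\,C_j(n).
\end{align}

Let $T$ be an independent uniform time in $\{1,\dots,n\}$. Put $U_1'=X_T$ and $Y_j'=Y_{j,T}$, let $U_{k+1}'$ be constant, and set
\begin{align*}
U_j'=(T,W_{\ge j},Y_{\ge j}^{T-1}),\qquad 2\le j\le k .
\end{align*}
This is a chain, because $U_{j+1}'$ is a function of $U_j'$ for $j\ge2$ and the channel is memoryless. Its rates satisfy
\begin{align*}
\tfrac1nI(W_j;Y_j^n|W_{>j})
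&=H(Y_j'|T,W_{>j},Y_{\ge j}^{T-1})\\
&\qquad-H(Y_j'|T,W_{\ge j},Y_{\ge j}^{T-1})\\
&\le H(Y_j'|U_{j+1}')-H(Y_j'|U_j')=I_j'.
\end{align*}
The first step is the chain rule, in which conditioning also on the degraded copies $Y_{>j}^{T-1}$ of $Y_j^{T-1}$ changes nothing. The second step drops conditioning in the first entropy. For $j=1$ the second entropy equals $H(Y_1'|X_T)$, since $T$ and the messages determine $X_T$. By~\eqref{eq:fano}, $I_j'\ge(1+\delta/2)I_j$ for all $j$ and all large $n$, contrary to admissibility.\hfill$\blacksquare$

\subsection{Achievability for Degraded Many-Broadcast}
We prove Proposition~\ref{prop:code}. Put $\theta=\sqrt{1-\delta}$.

\subsubsection{Choice of layers}
Start from $j_0=k+1$, and let $j_r$ be the largest $j$ with
\begin{align}
\label{eq:rule}
\theta S_j>S_{j_{r-1}} ,
\end{align}
stopping when there is none. This selects users $k=j_1>\dots>j_L$. Put $V_r=U_{j_r}$ and $J_r=I(V_r;Y_{j_r}|V_{r-1})$. By the chain rule and degradedness,
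\begin{align}
\label{eq:merge}
J_r=\sum_{j_r\le l<j_{r-1}}I(U_l;Y_{j_r}|U_{l+1})\ge S_{j_r}-S_{j_{r-1}} .
\end{align}
Together with~\eqref{eq:rule}, this gives the geometric lower bound
\begin{align}
\label{eq:grow}
J_r\ge(1-\theta)S_{j_r}\ge(1-\theta)\,\theta^{1-r}I_k .
\end{align}
Layer $r$ will carry $b_r=\lceil\theta nJ_r\rceil$ bits. For a user $j$, let $r(j)$ be the last $r$ with $j_r\ge j$. Then $\theta S_j\le S_{j_{r(j)}}$, for otherwise~\eqref{eq:rule} would select a further index that is at least $j$. By~\eqref{eq:prefix} and~\eqref{eq:merge},
\begin{align}
\label{eq:fit}
m_j+\dots+m_k\le\theta nS_{j_{r(j)}}\le b_1+\dots+b_{r(j)} .
\end{align}

\subsubsection{Codebook generation}
Grow a tree of length-$n$ words from the constant word $V_0^n$. Each word at depth $r-1$ has $2^{b_r}$ children, drawn from it independently and letter by letter through $P_{V_r|V_{r-1}}$. From each word at depth $L$, draw one input word through $P_{X|V_L}$.

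\subsubsection{Encoding and decoding}
Concatenate $W_k,W_{k-1},\dots,W_1$, pad with zeros, and cut the string into blocks of $b_1,\dots,b_L$ bits. By~\eqref{eq:fit} the string fits, and $W_j$ lies within the first $r(j)$ blocks. The blocks name a path down the tree, and the input word at its end is sent.

Consider the information density
\begin{align}
\label{eq:dens}
\imath_r=\log\frac{P(Y_{j_r}|V_r)}{P(Y_{j_r}|V_{r-1})},
\end{align}
whose mean is $J_r$, and put $\Delta_r=(1-\theta)nJ_r/2$. \emph{Test $r$} is given $Y_{j_r}^n$ and a parent at depth $r-1$. It scores each child by summing $\imath_r$ over the $n$ letters, and returns the child whose score exceeds $nJ_r-\Delta_r$, if there is exactly one. Receiver $j$ simulates the weaker outputs $Y_{>j}^n$ from its own, runs tests $1,\dots,r(j)$ in turn from the root, and reads off $W_j$.

\subsubsection{Error analysis}
For a given codebook, let $e_r$ be the probability that test $r$, given the true parent, does not return the true child. Every receiver errs with probability at most $e_1+\dots+e_L$.

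Now average over the codebook with the messages held fixed, and let $\nu$ bound the variance of every $\imath_r$. The score of the true child is a sum of $n$ independent copies of $\imath_r$. By Chebyshev's inequality it misses the threshold with probability at most $n\nu/\Delta_r^2$. Any other child is independent of $Y_{j_r}^n$ given the parent, so its value of $2^{\text{score}}$ has mean $1$. By Markov's inequality, some other child passes with probability at most $2^{b_r-nJ_r+\Delta_r}\le2^{1-\Delta_r}\le3/\Delta_r^2$. Thus $\E e_r\le n(\nu+3)/\Delta_r^2$. Using~\eqref{eq:grow} and $1-\theta\ge\delta/2$, we obtain
\begin{align}
\label{eq:sum}
\E\sum_{r=1}^Le_r\le\frac{4(\nu+3)}{(1-\theta)^4nI_k^2}\sum_{r\ge0}\theta^{2r}\le\frac{64(\nu+3)}{\delta^5nI_k^2}.
\end{align}
Fix a codebook for which $\sum_re_r$ obeys this bound. Replacing each randomized decoder by the maximum a posteriori decoder makes it deterministic and no worse.

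It remains to find $\nu$. From~\eqref{eq:dens}, $\E\,2^{-\imath_r}\le1$ and
\begin{align*}
\E\,2^{\imath_r}\le\sum_y\max_xP_{Y_{j_r}|X}(y|x)\le|\mc X| .
\end{align*}
Since $z^2\le3(2^z+2^{-z}-2)$ for all real $z$, we may take $\nu=3(|\mc X|-1)$. This proves Proposition~\ref{prop:code}, and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}
The same code works for finite alphabets that grow with $n$, if the bound on $|E_0''|$ from~\cite{CCG} is kept and~\eqref{eq:old} holds for $I_*=\min_jI_j$. At $\rho=0$ that bound says that each $\log[P(Y_j|U_l)/P(Y_j|U_{l+1})]$ with $j\le l$ has variance at most a constant $c$. As $\imath_r$ is a sum of $d_r=j_{r-1}-j_r$ such terms, its variance is at most $cd_r^2$. By~\eqref{eq:merge} and~\eqref{eq:grow}, $d_r/J_r\le\min\{1,k\theta^{r-1}/(1-\theta)\}/I_*$. For fixed $\delta$ this gives $\E\sum_re_r=O(\log(2k)/(nI_*^2))$, which tends to $0$. The converse is unchanged.
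\end{remark}

\end{document}
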